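\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\DT}{\mathrm{DT}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\poly}{\mathrm{poly}}
\let\emptyset\varnothing

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Simple Exact Learning of Decision Trees\\ from Membership Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of exactly learning a depth-$d$ decision tree on $n$
variables from membership queries in time $\poly(2^d,n)$. Bshouty and
Haddad-Zaknoon solved it with $\tilde O(2^{2d})+2^d\log n$ queries in two
randomized rounds, and with $2^{5.83d}+2^{2d+o(d)}\log n$ queries
deterministically. We give short proofs of both bounds, and the exponent
$5.83d$ drops to $5d+o(d)$. The deterministic algorithm grows the monomials of
the target one variable at a time, and its analysis is one induction from the
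leaves to the root. Apart from Hoeffding's inequality, the only result we quote
is the standard construction of universal sets.
\end{abstract}

\section{Introduction}
In learning from membership queries~\cite{Ang88}, an unknown function has to be
identified from its values at points of our choice. Decision trees of small
depth are a basic test case for this model. This paper gives elementary proofs
of the query bounds that Bshouty and Haddad-Zaknoon~\cite{BH19} obtained for
them.

\subsection{Applications}
The number of queries matters most when each query is an experiment. Two such
settings, screening candidate drugs and testing which software packages can be
installed together, are modelled by decision trees in~\cite{BH19}. The
survey~\cite{Bsh18} describes many other uses of membership queries.

\subsection{The Learning Model}
We write $\DT_d$ for the class of functions $f:\{0,1\}^n\to\{0,1\}$ computed by
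decision trees of depth at most $d$. The learner knows $n$ and $d$. A
\emph{membership query} $a\in\{0,1\}^n$ reveals the value $f(a)$ of the target
$f\in\DT_d$. The learner must output a formula, not necessarily a tree, that
equals $f$ everywhere. A randomized learner must do so with probability at least
$3/4$. An algorithm has $r$ \emph{rounds} if it asks its queries in $r$ batches,
each chosen before any of its answers is seen. It is \emph{non-adaptive} if
$r=1$. \emph{Polynomial time} means time $\poly(2^d,n)$, and $\tilde O$ hides
factors polynomial in $d$. Logarithms are to base $2$, and we assume $n,d\ge2$.

\subsection{Known Results}
Any learner for $\DT_d$ needs $\Omega(2^d\log n)$ queries when $n$ is large;
see~\cite{Bsh18}. Kushilevitz and Mansour~\cite{KM93} gave a deterministic
polynomial time algorithm and Feldman~\cite{Fel07} a randomized non-adaptive one,
both based on the Fourier transform. Table~\ref{tab} lists the resulting bounds,
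as computed in~\cite{BH19}, and the improvements proved there (Corollary~10 and
Theorem~14 of the arXiv version).

The randomized algorithm of~\cite{BH19} merges variables at random and calls
Feldman's algorithm. The deterministic one finds the relevant variables with a
design called a universal disjoint set, and then isolates monomials with a second
design. Each isolation step calls a zero test for sparse polynomials, taken from
Bshouty's algebraic theory of testers~\cite{B14}.

The same authors later gave learners that output a tree~\cite{BH21}. Their
deterministic learner asks only $2^{2d+o(d)}\log n$ queries, but its running time
has a term $2^{O(d^2)}$. Among general sparse recovery methods, the algorithm of
Amrollahi et al.~\cite{AZKK19} is randomized, and the M\"obius transform
of~\cite{EKPR26} assumes that coefficients do not cancel, which fails already for
$1-x_1$. The sparse Fourier transform of Cheraghchi and Indyk~\cite{CI15} is
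deterministic and relies on explicit lossless condensers. Such tools may well
give a smaller first term than ours. Our aim is a short proof.

\begin{table}[t]\centering
\begin{tabular}{|l|c|c|}
\hline
Type & Source & Queries\\
\hline\hline
Randomized & \cite{Fel07}, see \cite{BH19} & $\tilde O(2^{2d})\log n$\rule{0pt}{2.6ex}\\
Randomized & \cite{BH19} and Theorem~\ref{thm:rand} & $\tilde O(2^{2d})+2^d\log n$\\
\hline\hline
Deterministic & \cite{KM93}, see \cite{BH19} & $2^{18d+o(d)}\log n$\rule{0pt}{2.6ex}\\
Deterministic & \cite{BH19} & $2^{5.83d}+2^{2d+o(d)}\log n$\\
Deterministic & Theorem~\ref{thm:det} & $2^{5d+o(d)}+2^{2d+o(d)}\log n$\\
\hline
\end{tabular}
\caption{Learning $\DT_d$ in polynomial time.}\label{tab}
\end{table}

\subsection{Our Results}
We prove both bounds of~\cite{BH19}. As in that paper, the randomized algorithm
has two rounds and the deterministic one outputs the polynomial of $f$ over
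$F_2$.

The main simplification is in the deterministic case. The algorithm keeps a
family of sets of variables, closed under taking subsets. It enlarges a set by
one variable if the derivative of $f$ with respect to the larger set is nonzero
somewhere on a universal set. Growing monomials by derivative tests is a known
idea: Awasthi, Feldman and Kanade~\cite{AFK13} use it with random test points
(see also~\cite{BM02}). The obstacle to derandomizing it is that a nonzero
derivative of a tree can be a parity of $2^{d-1}$ variables, and can therefore
vanish on a universal set.

Our observation is that such misses are harmless. It is enough to detect the
\emph{maximal monomials of subtrees}, and for such a monomial the derivative is
$1$ at \emph{every} point that reaches the subtree. This removes the zero test
of~\cite{B14}, and neither design of~\cite{BH19} is needed. Irrelevant variables
are handled by the restart method of Blum, Hellerstein and
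Littlestone~\cite{BHL95}, with a universal set as the equivalence test as
in~\cite{Bsh18}.

In the randomized case we keep the reduction of~\cite{BH19}, which we reprove,
and replace Feldman's theorem by a short direct argument. Its ingredients, linear
hashing of Fourier coefficients and reading indices digit by digit, are
standard~\cite{GL89,Fel07,CI15,AZKK19}, and we claim no novelty for them.
Sections~\ref{sec:rand} and~\ref{sec:det} can be read independently.

\section{Preliminaries}
Let $[n]=\{1,\dots,n\}$. For $T\subseteq[n]$ let $1_T\in\{0,1\}^n$ be its
indicator vector. Assignments are added modulo $2$. A \emph{witness} for $x_i$ is
an assignment $a$ with $f(a)\ne f(a+1_{\{i\}})$. If one exists, $x_i$ and its
index $i$ are \emph{relevant}.

We always assume that a tree tests no variable twice on a path, since repeated
tests can be deleted. A tree of depth $d$ has fewer than $2^d$ inner nodes, hence
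fewer than $2^d$ relevant variables. Fixing or identifying variables does not
increase the depth.

\begin{lemma}\label{lem:differ}
If $f,g\in\DT_d$ and $f\ne g$, then one can fix at most $2d$ variables so that
$f$ and $g$ differ for all values of the others.
\end{lemma}
\begin{proof}
Take $a$ with $f(a)\neq g(a)$ and fix the entries of $a$ that the two trees read.
\end{proof}

\subsection{Polynomial Representation and Derivatives}
Every Boolean function is, in a unique way, a sum over $F_2$ of distinct
monomials $x_M=\prod_{i\in M}x_i$. We identify $x_M$ with the set $M$. A monomial
of $f$ is \emph{maximal} if no other monomial of $f$ contains it. If the root of
a tree for $f$ tests $x_i$ and its subtrees compute $f_0$ and $f_1$, then
\begin{equation}\label{eq:root}
f=f_0+x_if_0+x_if_1 .
\end{equation}
Call a set of indices a \emph{path set} of the tree if they all occur on one
root-to-leaf path. A tree of depth $d$ has at most $2^d\cdot2^d=4^d$ path sets.
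By~\eqref{eq:root} and induction, $f$ has at most $3^d$ monomials and each is a
path set. In particular $f$ lies in $\MP_{d,3^d}$, the class of polynomials of
degree at most $d$ with at most $3^d$ monomials.

The \emph{derivative} of $f$ with respect to $S\subseteq[n]$ is
\[
\partial_Sf(a)=\sum_{T\subseteq S}f(a+1_T)\pmod 2 .
\]

\begin{lemma}\label{lem:der}
For every Boolean function $f$ and every set $S$:
\begin{enumerate}
\item $\partial_Sf(0)$ is the coefficient of $x_S$ in $f$.
\item If no monomial of $f$ contains $S$, then $\partial_Sf\equiv0$.
\item If $S$ is a maximal monomial of $f$, then $\partial_Sf\equiv1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The linear operator $\partial_{\{i\}}$ sends $x_M$ to $x_{M\setminus\{i\}}$ if
$i\in M$ and to $0$ otherwise, and $\partial_S$ is the composition of these
operators over $i\in S$. So $\partial_Sf$ is the sum of $x_{M\setminus S}$ over
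the monomials $M\supseteq S$ of $f$.
\end{proof}

\subsection{Universal Sets}
A set $U\subseteq\{0,1\}^n$ is \emph{$(n,k)$-universal} if every assignment to at
most $k$ variables extends to a member of $U$. For $n\le k$ we take the whole
cube. Otherwise we use the construction of Naor, Schulman and Srinivasan.

\begin{lemma}[\cite{NSS95}]\label{lem:nss}
For $n\ge k\ge2$, an $(n,k)$-universal set with $2^{k+O(\log^2k)}\log n$ elements
can be computed deterministically in time $\poly(2^k,n)$.
\end{lemma}

\section{Randomized Learning in Two Rounds}\label{sec:rand}
The first round learns the target up to the names of its variables, and the
second finds the names. The first round uses Lemma~\ref{lem:fourier}, which is
proved in the subsection below.

\begin{theorem}\label{thm:rand}
A randomized two-round algorithm learns $\DT_d$ in polynomial time with
$O(d^52^{2d})+2^d\log n$ queries.
\end{theorem}
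\begin{proof}
Let $m=8\cdot4^d$ and choose a uniformly random map $p:[n]\to[m]$. For
$y\in\{0,1\}^m$ put $y^p=(y_{p(1)},\dots,y_{p(n)})$ and $g(y)=f(y^p)$, so that
$g\in\DT_d$. Except with probability $\binom{2^d}{2}/m\le1/16$, the map $p$ is
injective on the relevant indices of $f$. Then $g$ is $f$ with its relevant
variables renamed.

In the first round, apply Lemma~\ref{lem:fourier} to $g$. This takes
$O(d^54^d)$ queries and returns a formula $h$ that equals $g$ except with
probability $1/16$. Without further queries, search $(d+3)4^d$ uniformly random
assignments for a witness of each variable of $h$. By Lemma~\ref{lem:differ},
applied to $g(y)$ and $g(y+1_{\{j\}})$, a random assignment is a witness for a
relevant variable $y_j$ of $g$ with probability at least $4^{-d}$. So if $h=g$,
we miss some relevant variable with probability at most $2^de^{-d-3}<1/16$. We
abort if $2^d$ or more variables receive witnesses, which cannot happen when
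$h=g$.

With probability at least $13/16$ none of these three failures occurs, and we
assume this. Let $y_j$ have the witness $a$. Then $p^{-1}(j)$ contains exactly
one relevant index $i_j$ of $f$. In the second round, for every such $j$ and
$t=1,\dots,\lceil\log n\rceil$, query $f$ at $a^p+1_B$, where
\[
B=\{i\in p^{-1}(j):\text{the $t$th binary digit of $i-1$ is $1$}\}.
\]
The answer differs from $h(a)$ exactly when $i_j\in B$, so the answers spell out
$i_j-1$. Substituting $x_{i_j}$ for each relevant $y_j$ in $h$, and $0$ for the
other variables, gives $f$. This round has at most
$2^d\lceil\log n\rceil\le2^d\log n+2^d$ queries, and all steps take polynomial
time.
\end{proof}

The same proof gives the general reduction of~\cite[Theorem~9]{BH19}, for a class
that is closed under renaming and identifying variables and whose members have at
most $V$ relevant variables. Take $m=8V^2$, and use the given learner and witness
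finder in place of Lemma~\ref{lem:fourier} and the random search. The extra cost
is one round, with $\lceil\log n\rceil$ queries for each relevant variable.

\subsection{Proof of the Lemma}
In this subsection function values are added as real numbers. Put
$\chi_S(y)=(-1)^{\sum_{i\in S}y_i}$. Every function $g$ on $\{0,1\}^m$ has a
unique \emph{Fourier expansion} $g=\sum_S\hat g(S)\chi_S$. The real counterpart
of~\eqref{eq:root} is $g=\frac12(g_0+g_1)+\frac12(-1)^{y_i}(g_0-g_1)$. By
induction, $\hat g(S)=0$ unless $S$ is a path set of the tree for $g$.

\begin{lemma}\label{lem:fourier}
Let $g\in\DT_d$ have $m\ge2$ variables. With probability at least $15/16$, its
Fourier expansion can be found in time $\poly(2^d,m)$ from $O(d^34^d\log^2m)$
non-adaptive queries.
\end{lemma}
\begin{proof}
We first describe one \emph{trial}. Let $k=2d+3$. Give each $i\in[m]$ a vector
$c_i\in F_2^k$ and one of $4d^2$ colours, all uniformly and independently. Write
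$c_S=\sum_{i\in S}c_i$ and $Cu=(c_1\cdot u,\dots,c_m\cdot u)$. Since
$\chi_S(Cu)=(-1)^{c_S\cdot u}$, for every $w\in F_2^k$ we have
\[
G_w(b):=2^{-k}\sum_{u\in F_2^k}(-1)^{w\cdot u}g(b+Cu)
=\sum_{S:\,c_S=w}\hat g(S)\chi_S(b).
\]
Thus, for a given $b$, $2^k$ queries determine $G_w(b)$ for all $w$. We ask them
for $b=0$ and for each $b^{r,t}$, the indicator vector of the indices of colour
$r$ whose $t$th binary digit is $1$, where $1\le t\le\lceil\log(m+1)\rceil$.

For each $w$, form one number for each colour $r$, whose $t$th digit is $1$ if
and only if $G_w(b^{r,t})\ne G_w(0)$. If the nonzero numbers so obtained form a
subset of $[m]$ of size at most $d$, call this subset a \emph{candidate}.

Fix $S\subseteq[m]$ with $|S|\le d$. The trial is \emph{good} for $S$ if the
elements of $S$ have distinct colours and $c_{S'}\ne c_S$ for every path set
$S'\ne S$. This fails with probability at most
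$\binom d2/(4d^2)+4^d2^{-k}\le1/4$. In a good trial $G_{c_S}=\hat g(S)\chi_S$, so
$G_{c_S}(0)=\hat g(S)$. If also $\hat g(S)\ne0$, then the number formed for
$w=c_S$ and colour $r$ is the element of $S$ of that colour, or $0$ if there is
none. In that case $S$ is a candidate.

Run $L=\lceil8\ln(16(m+1)^d)\rceil$ independent trials. Give each set $S$ that is
a candidate in some trial the most frequent of its $L$ values $G_{c_S}(0)$ as its
coefficient, and give all other sets the coefficient $0$. The result is correct
if, for every $S$ of size at most $d$, more than half of the trials are good. By
Hoeffding's inequality and a union bound, this fails with probability at most
$(m+1)^de^{-L/8}\le1/16$. There are $O(L2^kd^2\log m)$ queries and at most $L2^k$
candidates, which gives the stated bounds.
\end{proof}

\section{Deterministic Learning}\label{sec:det}
Subsection~\ref{sec:rel} reduces the problem to trees on fewer than $2^d$
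variables, and Subsection~\ref{sec:grow} learns such trees. Together they give
the following.

\begin{theorem}\label{thm:det}
A deterministic polynomial time algorithm learns $\DT_d$, with output in
$\MP_{d,3^d}$, using
\[
2^{5d+O(\log^2d)}+2^{2d+O(\log^2d)}\log n
\]
queries.
\end{theorem}
\begin{proof}
Use Learn-Tree (Figure~\ref{fig:tree}). By Lemma~\ref{lem:rel}, it makes at most
$2^d$ calls to Grow, each with $N<2^d$ variables. By Lemmas~\ref{lem:grow}
and~\ref{lem:nss}, a call asks $4^d\cdot2^d\cdot2^{d+O(\log^2d)}$ queries. The
remaining queries number at most
$|U|+2^d\lceil\log n\rceil=2^{2d+O(\log^2d)}\log n$. Each step takes polynomial
time.
\end{proof}

This implies the bound $2^{5.83d}+2^{2d+O(\log^2d)}\log n$ of~\cite{BH19}. For
large $d$ our first term is below $2^{5.83d}$, and for bounded $d$ the second
term absorbs it.

\subsection{Collecting the Relevant Variables}\label{sec:rel}
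For $R\subseteq[n]$, let $a_R$ be the assignment $a$ with its entries outside $R$
set to $0$, and let $f_R(a)=f(a_R)$. Then $f_R\in\DT_d$ is a function of $|R|$
variables, and a query to $f_R$ costs one query to $f$.

\begin{figure}[ht]\centering
\fbox{\begin{minipage}{30em}
\begin{tabbing}
xxx\=xxxx\=\kill
{\bf Learn-Tree}$(f)$\\
1) Query $f$ on an $(n,2d)$-universal set $U$. Set $R\gets\emptyset$.\\
2) $h\gets{}$Grow$(f_R)$, the polynomial of $f_R$.\\
3) If $h$ agrees with $f$ on $U$, output $h$ and stop.\\
4) Take $a\in U$ with $h(a)\ne f(a)$. By binary search between $a$ and $a_R$,\\
\> find a relevant index outside $R$. Add it to $R$ and go to 2.
\end{tabbing}
\end{minipage}}
\caption{The deterministic learner.}\label{fig:tree}
\end{figure}

\begin{lemma}\label{lem:rel}
Learn-Tree outputs the polynomial of $f$. It calls Grow at most $2^d$ times,
always with $|R|<2^d$, and asks at most $|U|+2^d\lceil\log n\rceil$ other queries.
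\end{lemma}
\begin{proof}
By Lemma~\ref{lem:grow} below, $h=f_R\in\DT_d$. So if $h$ agrees with $f$ on $U$,
then $h=f$ by Lemma~\ref{lem:differ}. Step~3 needs no new queries.

In step~4 we have $f(a)\ne h(a)=f(a_R)$. Consider the walk from $a$ to $a_R$ that
flips the differing entries one at a time. Binary search finds, with at most
$\lceil\log n\rceil$ queries, two consecutive points of the walk on which $f$
differs. The entry flipped between them is relevant and lies outside $R$. As $f$
has fewer than $2^d$ relevant variables, step~4 is executed fewer than $2^d$
times.
\end{proof}

\subsection{Growing the Monomials}\label{sec:grow}
Let $g\in\DT_d$ have $N$ variables. The procedure in Figure~\ref{fig:grow}
computes derivatives from their definition and stores the answers, so that it
never asks the same query twice.

\begin{figure}[ht]\centering
\fbox{\begin{minipage}{30em}
\begin{tabbing}
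xxx\=xxx\=xxx\=\kill
{\bf Grow}$(g)$\\
1) Construct an $(N,d)$-universal set $W$ and add $0$ to it. Set $K_0\gets\{\emptyset\}$.\\
2) For $j=1,\dots,d$:\\
\> Set $K_j\gets K_{j-1}$. For every $S\in K_{j-1}$ and $i\in[N]$:\\
\>\> if $\partial_{S\cup\{i\}}g(a)=1$ for some $a\in W$,\\
\>\> add all subsets of $S\cup\{i\}$ to $K_j$.\\
3) Output $\sum_{S\in K_d}\partial_Sg(0)\,x_S$.
\end{tabbing}
\end{minipage}}
\caption{Finding the polynomial of a tree on $N$ variables.}\label{fig:grow}
\end{figure}

\begin{lemma}\label{lem:grow}
Grow outputs the polynomial of $g$ in time $\poly(2^d,N)$ and asks at most
$4^d(N+1)|W|$ queries.
\end{lemma}
\begin{proof}
Fix a tree of depth at most $d$ for $g$. Each $K_j$ is closed under taking
subsets. By Lemma~\ref{lem:der}(2), every set added in step~2 lies inside a
monomial of $g$, so it is a path set. Hence $K_d$ has at most $4^d$ members, each
of size at most $d$. Every query has the form $a+1_T$ or $a+1_{T\cup\{i\}}$ with
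$a\in W$, $T\in K_d$ and $i\in[N]$. The bounds on queries and time follow.

For a node $v$, let $g_v$ be the function computed by the subtree rooted at $v$.
We prove by induction on $j$ that
\begin{center}
\emph{if the subtree at $v$ has depth at most $j$, then $K_j$ contains every
monomial of $g_v$.}
\end{center}
For the root and $j=d$, this and Lemma~\ref{lem:der}(1) show that the output
is~$g$.

If $v$ is a leaf, the only possible monomial is $\emptyset$. Otherwise let $v$
test $x_i$. Since $K_j$ is closed under subsets, it suffices to treat a maximal
monomial $M$ of $g_v$. By~\eqref{eq:root}, $M\setminus\{i\}$ is a monomial of
$g_{v'}$ for a child $v'$ of $v$, so it lies in $K_{j-1}$. If $i\notin M$ we are
done. If $i\in M$, then $M$ is tested in iteration $j$. Since $W$ is universal,
some $a\in W$ reaches $v$. No variable of $M$ is tested above $v$, so all the
points $a+1_T$ with $T\subseteq M$ reach $v$ as well. Therefore, by
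Lemma~\ref{lem:der}(3),
\[
\partial_Mg(a)=\partial_Mg_v(a)=1,
\]
and $M$ is added to $K_j$.
\end{proof}

\end{document}
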